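# Algorithmic Learning of Algebraic Structures by Reduction to Permutation p-Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider relations $B\subseteq A_1\times\cdots\times A_n$, with $|A_j|\le q$, that are closed under a coordinatewise Mal'tsev operation or, more generally, a $d$-parallelogram operation. We show that every tuple outside $B$ is separated from $B$ either by a small projection or by a coordinatewise map into a permutation $p$-group. Three results are derived from this reduction.

First, $B$ is the zero set of polynomials of degree at most $\max\{2,d-1,q-1\}$ over the fields $GF(p)$, $p\le q$. Hence, for fixed $q$ and $d$, one algorithm learns all these relations from positive examples in NC², without knowing the operations.

Second, membership in the subalgebra generated by given tuples can be decided in deterministic time $L^{O(d)}$, where $L$ is the input length. This holds when the algebras are themselves part of the input, provided that a $d$-parallelogram operation is among the given tables. For Mal'tsev operations the exponent is an absolute constant.

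Third, for each fixed finite algebra of finite signature with a parallelogram term, this membership problem is in NC³.

## 1. INTRODUCTION

### 1.1. Motivation

Azhar and Reif [1] set out to learn mathematical structures from examples, and took permutation groups as their test case. Their sequential learner builds a Sims' table [2,3]. Their parallel learner treats two-groups, and descends a tower of subgroups by solving linear systems over $GF(2)$. Membership in arbitrary permutation groups is also known to be in NC [4].

This suggests asking which algebraic structures can be learned, and how much machinery beyond permutation groups is needed. We fix some operations on a finite alphabet, and take as concepts the sets of $n$-tuples closed under these operations. Examples are linear codes, permutation groups with bounded orbits, and subrings, subloops and sublattices of a direct power.

The two-groups of [1] look like a special case of this question. We show that, together with their analogues for odd primes and with conditions on a few coordinates, they account for every such class that can be learned from polynomially many examples.

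### 1.2. Learnability

DEFINITION 1.2.1. PARALLELOGRAM OPERATION [5]. *For $d\ge2$, an operation $P$ of arity $d+3$ is a $d$-parallelogram operation if*

$$P(x,x,y;\,z,y,\ldots,y)=y, \tag{P1}$$
$$P(y,x,x;\,y,\ldots,y,z,y,\ldots,y)=y, \tag{P2}$$

*where in (P2) the variable $z$ may occupy any of the positions $2,\ldots,d$ after the semicolon.*

A Mal'tsev operation, such as $xy^{-1}z$ in a group, gives the case $d=2$ on adding two dummy arguments. A near-unanimity operation is the case in which the first three arguments are ignored. A finite algebra $A$ has a parallelogram term if and only if it has *few subpowers*, that is, $A^n$ has at most $2^{n^{O(1)}}$ subalgebras [5,6].

DEFINITION 1.2.2. $(q,d)$-RELATION. *Let $q\ge2$ and $|A_j|\le q$. A nonempty set $B\subseteq A_1\times\cdots\times A_n$ is a $(q,d)$-relation if there are $d$-parallelogram operations on the sets $A_j$ whose coordinatewise application preserves $B$.*

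We use Valiant's model [7] in the form adopted in [1]. The learner receives independent examples from an arbitrary distribution on $B$. It must output a hypothesis $H\subseteq B$ that, with probability at least $1-\delta$, has measure at least $1-\epsilon$.

For a fixed and known algebra with few subpowers, sequential learning algorithms were given in [8,9]. Their hypotheses need not be subalgebras. The natural hypothesis is the subalgebra generated by the examples, and evaluating it is the *subpower membership problem*. Willard asked whether this problem is in P for each Mal'tsev algebra, and Question 8 of [9] asks the same for few subpowers.

The known general upper bound is NP [10,11]. Polynomial algorithms are known for groups, rings and supernilpotent Mal'tsev algebras (see [10]), for algebras with few subpowers in residually small varieties [11], and for several classes of 2-nilpotent Mal'tsev algebras [12–14]. These results treat the algebra as fixed. For unrestricted finite algebras the problem can be EXPTIME-complete [15].

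### 1.3. Overview of Results and Organization

Section 2 collects the algebraic tools. Section 3 proves the reduction to permutation $p$-groups (Theorem 3.2.1). The remaining sections prove the following.

1. *Equations of bounded degree* (Section 4). Every $(q,d)$-relation is defined by polynomial equations of degree at most $\max\{2,d-1,q-1\}$ over prime fields. When $q$ is a power of two, degree $q/2$ can be necessary. For fixed $q$ and $d$, this gives an NC² learner that is not told the operations.
2. *A uniform membership algorithm* (Section 5). Suppose that the algebras are given by tables, one of which is a $d$-parallelogram operation. Then membership, inclusion and equality for generated subalgebras can be decided in time $L^{O(d)}$. The exponent does not depend on the sizes of the algebras or on their other operations.
3. *A parallel membership algorithm* (Section 6). For a fixed finite algebra of finite signature with few subpowers, the same problems are in NC³.

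Each of the last two results contains a positive answer to the question of [9]. The first is an analogue of the Baker–Pixley theorem [16], by which relations with a near-unanimity operation are determined by small projections. Descriptions of particular constraints by low-degree polynomials have been used before in sparsification [17]. We claim no new bounds for subgroups of $S_n$ with unbounded orbits.

## 2. ALGEBRAS, FORKS, AND MINIMAL SETS

### 2.1. Fundamentals

All algebras below are finite and, unless otherwise stated, have a $d$-parallelogram operation $P$. A *tolerance* of an algebra $D$ is a reflexive and symmetric subalgebra of $D^2$. Its transitive closure is a congruence.

Let $B\le A_1\times\cdots\times A_n$ be *subdirect*, that is, onto each factor. We write $\eta_j$ for the kernel of the $j$th projection. A *polynomial* of $B$ is a term operation in which some arguments are replaced by elements of $B$. A unary polynomial $g$ acts coordinatewise on the whole product, through maps $g_j:A_j\to A_j$, and it preserves $B$.

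DEFINITION 2.1.1. FORK. *A pair $(a,b)\in A_i^2$ is a fork of $B$ at $i$ if there are $u,u'\in B$ that agree on the coordinates $1,\ldots,i-1$ and have $u_i=a$, $u'_i=b$. We call $u,u'$ witnesses of the fork.*

The forks at $i$ form a tolerance of $A_i$.

A congruence $\theta$ of $A_i$ is *irreducible* if there is a least congruence $\theta^+$ strictly above it. If $\theta$ is maximal among the congruences omitting a given pair, then $\theta$ is irreducible and the pair lies in $\theta^+$. Whenever an irreducible $\theta$ is under discussion, $\alpha$ and $\beta$ denote the preimages of $\theta$ and $\theta^+$ in $B$.

### 2.2. Derived Operations

As in [11], we derive further operations from $P$:

$$s(x_1,\ldots,x_d)=P(x_1,x_2,x_2;\,x_1,\ldots,x_d),$$
$$m(x,y,z)=P(z,y,x;\,z,x,\ldots,x),\qquad \sigma_x(y)=s(y,x,\ldots,x).$$

By (P1) and (P2),

$$m(x,y,y)=x,\qquad m(x,x,y)=\sigma_x(y),\qquad s(x,\ldots,x,y,x,\ldots,x)=x, \tag{1}$$

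where in the last identity $y$ is in any position except the first.

DEFINITION 2.2.1. RECURRENT PAIR. *A pair $(a,b)$ is recurrent if $\sigma_a^t(b)=b$ for some $t\ge1$.*

The next lemma is a form of the weak transitivity of forks in [11].

LEMMA 2.2.1. *Let $(a,b)$ lie in the transitive closure of a tolerance $\tau$. Then $(a,\sigma_a^t(b))\in\tau$ for all large $t$. In particular, if $(a,b)$ is recurrent, then $(a,b)\in\tau$.*

PROOF. Suppose that $(a,c)\in\tau$ and that $(c,b)$ lies in the relational power $\tau^l$, where $l\ge1$. This power is a tolerance containing $\tau$. It therefore relates $m(a,c,c)=a$ to $m(a,a,b)=\sigma_a(b)$. So each application of $\sigma_a$ lowers the required power until $\tau$ is reached. Further applications stay in $\tau$, since $\sigma_a(a)=a$. ∎

### 2.3. Two Results from Universal Algebra

A variety with a parallelogram term is congruence modular [5,6]. We use two standard facts about such varieties.

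FACT 2.3.1. (See [18].) *The commutator $[\gamma,\gamma']$ of congruences is monotone, lies below $\gamma\wedge\gamma'$, and distributes over joins. It is compatible with passage to quotient algebras. If $[\gamma,\gamma]=0$, then each $\gamma$-class is an affine space over an abelian group, and every term operation is affine on each product of $\gamma$-classes.*

A quotient $\beta/\alpha$ is *abelian* if $[\beta,\beta]\le\alpha$. An irreducible $\theta$ has *abelian type* if the associated quotient $\beta/\alpha$ is abelian.

LEMMA 2.3.1. *If $\theta$ does not have abelian type, and $\gamma,\gamma'\not\le\alpha$ are congruences of $B$, then $\gamma\wedge\gamma'\not\le\alpha$.*

PROOF. Both $\gamma\vee\alpha$ and $\gamma'\vee\alpha$ contain $\beta$. Hence $[\beta,\beta]\le[\gamma\vee\alpha,\gamma'\vee\alpha]\le(\gamma\wedge\gamma')\vee\alpha$. ∎

A unary polynomial $g$ is *separating* if $g(\beta)\not\subseteq\alpha$. A *minimal set* is a set that is minimal, under inclusion, among the images $g(B)$ of separating polynomials.

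FACT 2.3.2. (Hobby and McKenzie [19].) *Let $\beta$ cover $\alpha$, with $\beta/\alpha$ abelian, and let $U$ be a minimal set. Then $U=e(B)$ for a separating polynomial $e$ with $e\circ e=e$. Moreover, $U$ can be identified with $F^h$, for a finite field $F$, so that the following holds. If a polynomial $f(x^1,\ldots,x^t)$ of $B$ preserves $U$, then on $U$ its $\nu$th component has the form*

$$\lambda_{1,\nu}\,x^1(\nu)+\cdots+\lambda_{t,\nu}\,x^t(\nu)+\xi_\nu. \tag{2}$$

*Here the $\lambda_{l,\nu}\in F$ are constants, and $\xi_\nu$ depends only on the components $1,\ldots,\nu-1$ of the arguments.*

In the language of [19], the first assertion is Theorem 2.8. The quotient has type **2**, and $U$ has empty tail, by Theorem 8.5. The algebra induced on $U$ is then Mal'tsev and E-minimal (Lemma 4.20 and Theorem 4.31), and Theorem 13.9 gives (2). The components in (2) are unrelated to the $n$ coordinates of $B$.

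## 3. REDUCTION TO PERMUTATION p-GROUPS

### 3.1. The Group of a Minimal Set

Let $B$ be subdirect, with $|A_j|\le q$, and let $\theta$ be an irreducible congruence of $A_i$ of abelian type. Take $U=e(B)$ as in Fact 2.3.2, fix $o\in U$, and put $U_j=e_j(A_j)$. For $z\in\prod_jU_j$, define the coordinatewise map

$$t_z(x)=e(m(x,o,z)).$$

Its $j$th component maps $U_j$ to itself and depends only on $z_j$.

LEMMA 3.1.1.

1. *The maps $t_z$, $z\in U$, generate a $p$-group $\Gamma\le\prod_j\mathrm{Sym}(U_j)$ that preserves $U$, for some prime $p\le q$.*
2. *The map $\pi(z)=t_z(o)$ permutes each $U_j$ and permutes $U$.*
3. *For each $(a,b)\in A_i^2\setminus\theta$ there is a unary polynomial $g$ with $g(B)\subseteq U$ and $(g_i(a),g_i(b))\notin\theta$.*

PROOF. Write $e\circ m$ and $e\circ s$ in the form (2), and compare coefficients in (1). In every component, the first argument of $e\circ m$ has coefficient 1. The arguments $2,\ldots,d$ of $e\circ s$ have coefficient 0. Since $s(x,\ldots,x)=x$, its first argument has coefficient 1.

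Thus each $t_z$ with $z\in U$, and also $\pi=e\circ\sigma_o$, acts on $F^h$ by adding to each component a function of the earlier components. The maps of this form constitute a $p$-group, where $p$ is the characteristic of $F$.

A coordinatewise map that permutes $U$ also permutes each projection $U_j$, and its action on $U$ determines its action on $U_j$. This proves (1) and (2), except for the bound on $p$. The group $\Gamma$ is nontrivial, because $t_z(o)$ takes $|U|>1$ values. Hence $p\le q$.

For (3), choose $(u,v)\in\beta\setminus\alpha$ with $u,v\in U$. The congruence generated by $\theta$ and $(a,b)$ contains $(u_i,v_i)$. So $u_i$ and $v_i$ are joined by a chain in which each link lies in $\theta$ or has the form $\{f_i(a),f_i(b)\}$, with $f$ a unary polynomial of $B$. Apply $e_i$ to the chain. The endpoints are fixed, so the image of some link is not in $\theta$. Take $g=e\circ f$ for that link. ∎

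### 3.2. The Separation Theorem

For $\Gamma\le\prod_j\mathrm{Sym}(U_j)$, we write $\Gamma|_j$ for the group induced on $U_j$.

THEOREM 3.2.1. *Let $B$ be a $(q,d)$-relation, and let $x\in\prod_jA_j\setminus B$. Then one of the following holds.*

1. *The projection of $x$ to some set of at most $\max\{2,d-1\}$ coordinates is not in the projection of $B$.*
2. *There are a prime $p\le q$, sets $U_j$ of size at most $q$, a $p$-group $\Gamma\le\prod_j\mathrm{Sym}(U_j)$, and maps $\varphi_j:A_j\to\Gamma|_j$, such that $\varphi=(\varphi_1,\ldots,\varphi_n)$ satisfies $\varphi(B)\subseteq\Gamma$ and $\varphi(x)\notin\Gamma$.*

PROOF. Regard the sets $A_j$ as algebras with the single operation $P$, and suppose that (1) fails.

Project to a minimal set of coordinates on which $x$ is still outside $B$. The other coordinates receive one-point sets $U_j$. We may now assume that $n\ge\max\{3,d\}$, and that for each $j$ some $y^j\in B$ differs from $x$ only at $j$.

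Next enlarge $B$ to a subalgebra that is maximal subject to omitting $x$. Replace each $A_j$ by the projection of $B$, which contains $x_j$. The discarded letters will be sent to the identity permutation. By maximality, for each $z\notin B$ there is a unary polynomial $f$ of $B$ with $f(z)=x$.

The next two steps follow the analysis of critical relations by Kearnes and Szendrei [5].

*Step 1. Changing the last coordinate along a fork preserves $B$.* Let $u,u'$ witness a fork $(a,a')$ at $n$. Let $v\in B$ have $v_n=a$, and let $v'$ be obtained from $v$ by changing $a$ to $a'$. Suppose that $v'\notin B$, and write $x=f(v')$. Let $\bar x$ denote the first $n-1$ coordinates of $x$. For suitable $\bar w$ and $b$,

$$f(v)=(\bar x,b),\qquad f(u)=(\bar w,b),\qquad f(u')=(\bar w,x_n).$$

Apply (P1) at coordinate $n$ and (P2) at the other coordinates. This gives

$$P\big(f(v),f(u),f(u');\,y^n,y^1,\ldots,y^{d-1}\big)=x,$$

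so $x\in B$, a contradiction.

Consequently $(y^n_n,x_n)$ is not in the transitive closure of the forks at $n$. Extend that congruence to a congruence $\theta$ that is maximal subject to omitting this pair.

*Step 2. The congruence $\theta$ has abelian type.* All forks at $n$ lie in $\theta$, so $\eta_1\wedge\cdots\wedge\eta_{n-1}\le\alpha$. If the type were not abelian, Lemma 2.3.1 would give $\eta_j\le\alpha$ for some $j<n$. Choose $l\notin\{j,n\}$. Then $y^n$ and $y^l$ agree at $j$, so $(y^n_n,x_n)\in\theta$, a contradiction.

*Step 3. The group.* Apply Lemma 3.1.1 with $i=n$, and choose $g$ for the pair $(y^n_n,x_n)$. Put $\varphi(z)=t_{g(z)}$. Then $\varphi(B)\subseteq\Gamma$, and $\varphi_j(A_j)\subseteq\Gamma|_j$ because $B$ is subdirect.

Suppose that $\varphi(x)\in\Gamma$. Then $\pi(g(x))=\varphi(x)(o)\in U$, and so $g(x)\in U\subseteq B$. But then $g(y^n)$ and $g(x)$ witness a fork at $n$ outside $\theta$, which is impossible. ∎

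## 4. LEARNING BY LINEAR SYSTEMS

### 4.1. Equations of Bounded Degree

The connection between $p$-groups and polynomials of low degree is classical; see, for example, [20]. We obtain the form we need by sifting through a tower of subgroups.

LEMMA 4.1.1. *Let $\Gamma\le\prod_j\mathrm{Sym}(U_j)$ be a $p$-group, with $|U_j|\le q$. Regard $X\in\prod_j\Gamma|_j$ as a block diagonal permutation matrix over $GF(p)$. Then the condition $X\in\Gamma$ is equivalent to a system of equations of degree at most $q-1$ in the entries of $X$.*

PROOF. Let $J$ be the linear span of the matrices $X-1$, for $X\in\prod_j\Gamma|_j$. It is closed under multiplication. A $p$-group of matrices over $GF(p)$ is conjugate to a unitriangular group, and our blocks have size at most $q$. Hence $J^q=0$.

Put $\Gamma_l=\Gamma\cap(1+J^l)$, so that $\Gamma_1=\Gamma$ and $\Gamma_q=1$. The map $\gamma\mapsto\gamma-1$ induces a homomorphism $\Gamma_l\to J^l/J^{l+1}$ with kernel $\Gamma_{l+1}$. Choose elements $\gamma_{l,1},\gamma_{l,2},\ldots$ of $\Gamma_l$ that map to a basis of its image. Choose linear functionals $\ell_{l,\nu}$ on matrices that vanish on $J^{l+1}$ and are dual to the matrices $\gamma_{l,\nu}-1$. Define

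$$X_1=X,\qquad X_{l+1}=X_l\prod_\nu\gamma_{l,\nu}^{\,c_{l,\nu}},$$

where $c_{l,\nu}\in\{0,\ldots,p-1\}$ represents $-\ell_{l,\nu}(X_l-1)$. If $X\in\Gamma$, then $X_l\in\Gamma_l$ by induction. In every case $X_q\in X\Gamma$. Therefore $X\in\Gamma$ if and only if $X_q=1$.

It remains to bound the degree. Let $\mathcal R$ consist of the sums of functions $X\mapsto f(X)Y$ such that, for some $w\ge0$, $f$ is a polynomial of degree at most $w$ and $Y\in J^w$. Here $J^0$ denotes the scalar matrices. Then $\mathcal R$ is a ring, it contains $X_1$, and the entries of its members have degree at most $q-1$.

Suppose that $X_l\in\mathcal R$. Since $\ell_{l,\nu}$ vanishes on $J^{l+1}$, the residue $c=c_{l,\nu}$ has degree at most $l$. For $\gamma=\gamma_{l,\nu}$ we have

$$\gamma^c=\sum_{t<p}\binom ct(\gamma-1)^t.$$

Here $\binom ct$ has degree at most $lt$, and $(\gamma-1)^t\in J^{lt}$. So $\gamma^c\in\mathcal R$, and hence $X_{l+1}\in\mathcal R$. ∎

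A function $\prod_jA_j\to GF(p)$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates. Equivalently, it is a polynomial of degree at most $k$ in the indicators $[x_j=a]$.

THEOREM 4.1.1. *Let $B$ be a $(q,d)$-relation, and put $k=\max\{2,d-1,q-1\}$. For each $x\notin B$, there are a prime $p\le q$ and a function of degree at most $k$ over $GF(p)$ that vanishes on $B$ but not at $x$.*

PROOF. Apply Theorem 3.2.1. In case (1), use the indicator of the missing pattern. In case (2), every matrix entry of $\varphi(z)$ depends on at most one coordinate of $z$. Substitute these entries into an equation of Lemma 4.1.1 that $\varphi(x)$ violates. ∎

EXAMPLE 4.1.1. Let $B=\{x\in Z_q^n:\sum_jx_j=0\}$. For $q=4$, write $x_j=a_j+2b_j$ with bits $a_j,b_j$. Then $B$ is defined over $GF(2)$ by

$$\sum_ja_j=0,\qquad \sum_jb_j+\sum_{j<l}a_ja_l=0.$$

In general, let $q=2t$ be a power of two, and let $n\ge3t$. We show that degree $t$ is necessary. Let $f$ have degree less than $t$ and vanish on $B$. Let $x\notin B$ be the indicator vector of a $t$-set $T$.

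If $p$ is odd, expand $f$ in characters of $Z_q^n$ over an extension field. Characters supported on fewer than $t$ coordinates have distinct restrictions to $B$, so $f=0$.

If $p=2$, fix a $(2t-1)$-set $W$ disjoint from $T$. Sum $f$ over the indicator vectors of the sets $T\cup W'$, where $W'\subseteq W$ and $|W'|=t$. All these vectors lie in $B$. On 0–1 vectors $f$ is a multilinear polynomial. A monomial supported in $T\cup W$, with $j<t$ variables in $W$, is counted $\binom{2t-1-j}{t-1}$ times. This number is odd exactly when $j=0$. So the sum equals $f(x)$, and $f(x)=0$.

### 4.2. A Learner That Does Not Know the Operations

We use the usual analysis of closure algorithms; compare [21].

LEMMA 4.2.1. *Let $S\mapsto H(S)$ be a monotone rule with $S\subseteq H(S)\subseteq B$ for all $S\subseteq B$. Suppose that, in any sequence of examples, at most $h$ lie outside the hypothesis formed from their predecessors. Then $M\ge(2h+8\ln(1/\delta))/\epsilon$ examples suffice for learning.*

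PROOF. While the error exceeds $\epsilon$, the next example lies outside the hypothesis with conditional probability greater than $\epsilon$. The error never increases. So the failure probability is at most $\mathrm{Prob}[\mathrm{Bin}(M,\epsilon)\le h]\le e^{-\epsilon M/8}\le\delta$. ∎

Let $v(x)$ be the 0–1 vector that records, for each pattern on at most $k$ coordinates, whether $x$ has that pattern. Its length is $N\le(nq+1)^k$. The functions of degree at most $k$ are exactly the linear functions of $v(x)$.

ALGORITHM 4.2.1. LEARNING BY LINEAR SYSTEMS.

INPUT: the numbers $q,d$, and a set $S$ of examples of a $(q,d)$-relation.

OUTPUT: a hypothesis $H(S)$.

BEGIN

1. Put $k=\max\{2,d-1,q-1\}$.
2. For each prime $p\le q$, compute a basis of the linear functionals over $GF(p)$ that vanish on $v(y)$ for all $y\in S$.
3. Return these functionals. A tuple $x$ is in $H(S)$ if all of them vanish on $v(x)$.

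END

THEOREM 4.2.1. *For fixed $q$ and $d$, Algorithm 4.2.1 learns every $(q,d)$-relation, under every distribution, from $M=O((n^k+\log(1/\delta))/\epsilon)$ examples. It runs in $O(\log^2(nM))$ time with polynomially many processors.*

PROOF. Theorem 4.1.1 gives $H(S)\subseteq B$. An example outside $H(S)$ increases the rank of $v(S)$ over at least one of the fields. So Lemma 4.2.1 applies with $h=qN$. Null spaces over a fixed finite field can be computed in NC² [22,23]. ∎

COROLLARY 4.2.1. *For an arbitrary finite algebra $A$ with at least two elements, the following are equivalent.*

1. *$A$ has a parallelogram term.*
2. *For some $k$, every subalgebra of every $A^n$ is defined by equations of degree at most $k$ over the fields $GF(p)$, $p\le|A|$.*
3. *The subalgebras of $A^n$ can be learned in NC² from a number of examples polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*
4. *They can be learned from that many examples with unlimited computation.*

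PROOF. The arguments above give (1)⇒(2)⇒(3), and (3)⇒(4) is immediate. If (1) fails, then $A^n$ has $2^{2^{\Omega(n)}}$ subalgebras [6, Theorem 3.12]. By Sauer's lemma, this class has VC dimension $2^{\Omega(n)}$. Learning it requires exponentially many examples, even if negative examples are supplied [24]. ∎

## 5. MEMBERSHIP WHEN THE ALGEBRAS ARE PART OF THE INPUT

The exponent in Section 4 grows with $q$. To remove this dependence, we compute with the permutation groups directly.

### 5.1. Local Closure

The input now consists of tables for algebras $A_1,\ldots,A_n$ of a common signature containing $P$, and a nonempty set $S$ of tuples. Let $B$ be the subalgebra generated by $S$. Let $L$ be the input length, $q$ the largest size of an $A_j$, and $r\ge d+3$ the largest arity. Note that $q^r\le L$.

Given generators of a subalgebra of a product, and $w$ chosen coordinates, we can find one element for each value of the projection to those coordinates. We apply the operations to the stored elements, and keep a result whenever its projection is new. At most $q^w$ elements are kept, so $L^{O(w)}$ applications suffice. We call this *local closure*.

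Local closure applies to $B$ and to subalgebras of $B^2$. It also applies to the unary polynomials of $B$, stored as tuples $(g_j(a))_{j,a}$. These tuples form the algebra generated by the identity and the constants from $S$.

We first replace each $A_j$ by the projection of $B$. We then form a set $C\subseteq B$ that contains $S$ and realizes every pattern of $B$ on at most $d-1$ coordinates. Further elements will be added to $C$. We say that $C$ is *complete at $i$* if it contains witnesses for all recurrent forks at $i$. A set that is complete at every coordinate plays the role of a Sims' table, as in [6,9,25].

### 5.2. Sifting with Few Registers

A *program with $\rho\ge r$ registers* stores one tuple in each register. Initially all registers hold one fixed element of $C$. An instruction does one of three things:

- it loads an element of $C$ into a register;
- it copies one register to another;
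- it applies a basic operation to the leading registers and writes the result in the first.

Let $R_\rho(C)\subseteq B$ be the set of tuples that programs of any length can leave in the first register.

The next lemma is a version of the generation argument of [6,11], arranged to use few registers.

LEMMA 5.2.1. *Let $C$ be complete at $i$, and let $x,y\in B$ agree on the coordinates below $i$. Starting from $y$, a program with $2r$ registers computes a tuple that agrees with $x$ on $1,\ldots,i$. The program can be found from $x$, $y$ and $C$ in time polynomial in $L^d$ and $|C|$.*

PROOF. Put $a=x_i$ and $b=\sigma_a^q(y_i)$. The pair $(a,y_i)$ is a fork, so $(a,b)$ is a recurrent fork. Take $u,u'\in C$ that agree below $i$ and have $u_i=b$, $u_i'=a$. For $I\subseteq\{1,\ldots,i-1\}$, say that a tuple *fits* $I$ if it agrees with $x$ on $I\cup\{i\}$.

*Merging.* Suppose that $w_2,\ldots,w_d$ all have the value $a$ at $i$. Suppose also that, at each coordinate in $I$, at most one of them differs from $x$. Start with $y'=y$, and repeat $q$ times the assignment

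$$y'\leftarrow s(y',w_2,\ldots,w_d).$$

By (1), $y'$ still agrees with $x$ on $I$, and now $y'_i=b$. By (P1) and (P2), the tuple $P(y',u,u';\,y',w_2,\ldots,w_d)$ fits $I$.

*Recursion.* For $T\subseteq\{1,\ldots,i-1\}$ with $|T|\le d-2$, put $l=\min(T\cup\{i\})$ and $I(T)=\{1,\ldots,l-1\}\cup T$. We define a procedure Grow$(T)$. It is given, for each $t\in T$, a tuple that fits $I(T)\setminus\{t\}$, and it returns a tuple that fits $I(T)$.

The procedure first loads some $z\in C$ that fits $T$. If $|T|=d-2$, it merges $z$ with the $d-2$ given tuples. This is allowed because, within $I(T)$, the tuple $z$ can be wrong only below $l$, and the tuple given for $t$ can be wrong only at $t$.

If $|T|<d-2$, then for $j=1,\ldots,l-1$ the procedure replaces $z$ by Grow$(T\cup\{j\})$. It passes on the given tuples, together with the current $z$ as the tuple for $j$. Before this call $z$ fits $\{1,\ldots,j-1\}\cup T$, as required, and afterwards it fits $\{1,\ldots,j\}\cup T$. The final $z$ is returned.

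Grow$(\emptyset)$ gives the desired tuple after at most $n^{d-2}$ merges. It keeps $y$, $y'$, and one tuple $z$ for each of the $d-1$ levels. These $d+1\le r$ values, together with $r$ argument registers, fit in $2r$ registers. ∎

The set $R_\rho(C)$ can be exponentially large. Nevertheless, we can compute the group generated by its image under any coordinatewise map.

LEMMA 5.2.2. *Given maps $\varphi_j:A_j\to\mathrm{Sym}(U_j)$, with $|U_j|\le q$, generators of the group*

$$\langle\varphi(z):z\in R_{3r}(C)\rangle$$

*can be computed in time polynomial in $L$ and $|C|$.*

PROOF. Let $\widehat G$ consist of the tuples $\Phi=(\Phi_1,\ldots,\Phi_n)$ of functions $\Phi_j:A_j^{3r}\to\mathrm{Sym}(U_j)$, under pointwise multiplication. This is a permutation group on at most $nq^{3r+1}=L^{O(1)}$ points.

An instruction $\iota$ acts on the register contents coordinatewise, through maps $A_j^{3r}\to A_j^{3r}$. Hence $\Phi\mapsto\Phi\circ\iota$ is an endomorphism of $\widehat G$. There are polynomially many instructions.

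Let $\Phi^0\in\widehat G$ apply $\varphi$ to the first register. Let $K$ be the least subgroup that contains $\Phi^0$ and is invariant under all these endomorphisms. Then $K$ is generated by the compositions of $\Phi^0$ with all programs.

To compute $K$, repeatedly apply the endomorphisms to the current generators, and adjoin any image that is not in the current group. Membership is tested by Sims' algorithm [2,3]. Each addition at least doubles the group, so there are at most $\log_2|\widehat G|$ additions.

Finally, evaluation at the initial register contents is a homomorphism from $\widehat G$ to $\prod_j\mathrm{Sym}(U_j)$. It maps $K$ onto the required group. ∎

### 5.3. Finding a New Fork

Let $(a,b)$ be a recurrent pair of distinct elements of $A_i$. Let $\theta$ be a congruence that is maximal subject to omitting this pair. We give two searches for a fork at $i$ outside $\theta$. Each runs in time polynomial in $L$ and $|C|$, and either fails or returns valid witnesses.

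LEMMA 5.3.1. *There is a search that succeeds whenever $\theta$ does not have abelian type and $B$ has a fork at $i$ outside $\theta$.*

PROOF. Start with $u,u'\in B$ having the values $a,b$ at $i$. For $j=1,\ldots,i-1$, let $T$ be the tolerance of $B$ generated by the current pair $(u,u')$. Use local closure on four coordinates to look for a pair in $(T\cap\eta_j)\setminus\alpha$, and make it the current pair. Agreement on the earlier coordinates is inherited by all pairs in $T$. So, if every step succeeds, the final pair witnesses a fork outside $\theta$.

We show that the required pair exists. Let $\gamma$ be the transitive closure of $T$, so that $\gamma\not\le\alpha$. The assumed fork shows that $\eta_j\not\le\alpha$. By Lemma 2.3.1, the image of $\gamma\wedge\eta_j$ in $A_i/\theta$ is a nontrivial tolerance.

The transitive closure of this tolerance contains the recurrent pair $(a/\theta,b/\theta)$. By Lemma 2.2.1, some $(w,w')\in\gamma\wedge\eta_j$ maps to that pair. By the same lemma, $(w,\sigma_w^t(w'))\in T$ for all large $t$. This pair lies in $\eta_j$, and it lies outside $\alpha$ whenever $\sigma_a^t(b)=b$. ∎

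LEMMA 5.3.2. *Let $C$ be complete at $1,\ldots,i-1$. There is a search that succeeds whenever $\theta$ has abelian type and $B$ has a fork at $i$ outside $\theta$.*

PROOF. *Finding a minimal set.* Start with $e$ equal to the identity, and write $U=e(B)$ and $U_j=e_j(A_j)$. Look for a unary polynomial $f$ with two properties:

- $f_i$ fixes both entries of some pair in $(\theta^+\setminus\theta)\cap U_i^2$;
- some $f_j$ identifies two distinct elements of $U_j$.

This takes polynomially many local closures on four coordinates. If $f$ is found, replace $e$ by $(e\circ f\circ e)^{q!}$, computed by repeated squaring, and look again. The new $e$ is idempotent and separating, and $\sum_j|U_j|$ has decreased.

Suppose that $\theta$ has abelian type. When the process stops, $U$ is a minimal set. Otherwise the idempotent polynomial of a smaller minimal set would be a suitable $f$.

*The search.* Choose $o\in U$, and form the components of the maps $t_z$ of Section 3.1. Report failure if one of them is not a permutation. Otherwise, for each pair in $A_i^2\setminus\theta$, do the following.

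1. Use local closure to find a polynomial $g$ as in Lemma 3.1.1(3), if there is one.
2. Compute $G=\langle t_{g(z)}:z\in R_{3r}(C)\rangle$ by Lemma 5.2.2.
3. Compute generators of the pointwise stabilizer in $G$ of $U_1,\ldots,U_{i-1}$ [2,3].
4. If a generator $\gamma$ has $(o_i,\gamma(o)_i)\notin\theta$, return $o$ and $\gamma(o)$.

The group $G$ preserves $U\subseteq B$, so any returned witnesses are valid.

*Success.* Put $R=R_{2r}(C)$ and $Z=R_{3r}(C)$. By Lemma 5.2.1, $R$ realizes every prefix of length $i-1$ that occurs in $B$. Also, $Z$ contains $R$ and contains $f(R,\ldots,R)$ for every basic operation $f$, since the arguments can be saved in the $r$ extra registers.

We claim that two elements of $Z$ witness a fork outside $\theta$. Suppose not, and consider the homomorphism

$$\psi(z)=(z_1,\ldots,z_{i-1},z_i/\theta).$$

On $\psi(Z)$ the last entry is determined by the others, so $\psi(Z)=\psi(R)$. Thus $\psi(R)$ is closed under the operations. It contains $\psi(S)$, and therefore equals $\psi(B)$. Then $B$ has no fork outside $\theta$, contrary to assumption.

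Let $y,z\in Z$ be such witnesses, and consider the polynomial $g$ chosen for $(y_i,z_i)$. The element $t_{g(y)}^{-1}t_{g(z)}$ of $G$ acts trivially on $U_1,\ldots,U_{i-1}$. It sends $o$ to $t_{g(y)}^{-1}\pi(g(z))$, whereas $o=t_{g(y)}^{-1}\pi(g(y))$.

Polynomial permutations of $U_i$ permute its $\theta$-classes. So this element moves the $\theta$-class of $o_i$. Some generator of the stabilizer must then move that class too. ∎

### 5.4. Membership, Inclusion, Equality

ALGORITHM 5.4.1. COMPLETING THE TABLE.

INPUT: tables for $A_1,\ldots,A_n$, including $P$, and generators $S$ of $B$.

OUTPUT: a set $C\subseteq B$ that is complete at every coordinate.

BEGIN

Initialize $C$ as in Section 5.1. For $i=1,\ldots,n$, do the following.

1. Let $\tau$ be the equality relation on $A_i$.
2. Let $\theta_0$ be the transitive closure of $\tau$.
3. For each recurrent pair outside $\theta_0$, greedily extend $\theta_0$ to a maximal congruence $\theta$ omitting that pair. Run both searches of Section 5.3.
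4. If some search finds a fork, replace $\tau$ by the tolerance generated by $\tau$ and that fork. Add witnesses for all its pairs to $C$, using local closure in $B^2$, and return to Step 2.

END

THEOREM 5.4.1. *Suppose that finite algebras $A_1,\ldots,A_n$ of a common signature are given by their tables, and that a specified basic operation is a $d$-parallelogram operation in all of them. Then membership, inclusion and equality for subalgebras of $\prod_jA_j$ given by generators can be decided in deterministic time $L^{O(d)}$, with an absolute implied constant. In particular, if a Mal'tsev operation is supplied, one polynomial time algorithm works for all such algebras.*

PROOF. Suppose that $C$ is complete below $i$, and that some recurrent fork at $i$ is not in $\tau$. By Lemma 2.2.1, it is not in $\theta_0$. It is therefore examined in Step 3, and it lies outside the resulting $\theta$. By Lemmas 5.3.1 and 5.3.2, one of the searches succeeds. Hence stage $i$ ends only when $C$ is complete at $i$.

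Every return to Step 2 enlarges $\theta_0$, so there are fewer than $q$ returns in each stage. Both $|C|$ and the running time are therefore $L^{O(d)}$.

To test a tuple $x$, attempt the construction of Lemma 5.2.1 for $i=1,\ldots,n$. Accept if all the required elements of $C$ are present and the result is $x$. Every $x\in B$ is accepted, and only elements of $B$ are ever constructed. Inclusion and equality are decided by testing generators. ∎

COROLLARY 5.4.1. *Under the same assumptions, a subalgebra of $\prod_jA_j$ can be learned from*

$$O\big(((nq+1)^{d-1}+nq^2+\log(1/\delta))/\epsilon\big)$$

*examples, using as hypothesis the subalgebra that they generate. For fixed $d$, this hypothesis can be evaluated in time polynomial in the size of the tables and the sample.*

PROOF. Let $B'\le B$ have the same forks and the same patterns on at most $d-1$ coordinates. A complete set for $B'$ is then complete for $B$, so $B'=B$ by Lemma 5.2.1. Thus every enlargement of the hypothesis adds a pattern or a fork, as observed in [6,9]. Apply Lemma 4.2.1 and Theorem 5.4.1. ∎

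## 6. POLYLOG TIME ALGORITHMS FOR A FIXED ALGEBRA

### 6.1. A Bounded Number of Registers Suffices

Fix a finite algebra $A$ of finite signature with a parallelogram term. We add this term as a basic operation, which changes no subalgebras. Put $q=|A|$, and assume that $q\ge2$. In this section, *bounded* means bounded in terms of $A$ alone.

Algorithm 5.4.1 has $n$ successive stages. To avoid them, we use a tower of bounded height that refines all coordinates at once, as the block structure tower of [1] does for two-groups.

THEOREM 6.1.1. *There is a number $\rho$, depending only on $A$, such that for every $n$ and every nonempty $S\subseteq A^n$, the subalgebra $B$ generated by $S$ equals $R_\rho(S)$.*

PROOF. Call the least number of registers needed to compute a tuple from $S$ its *width*. If a program with boundedly many registers loads only tuples of bounded width, then its output has bounded width, since each load can be replaced by a subprogram. Local closure on boundedly many coordinates uses terms of bounded size. In particular, the pattern witnesses of Section 5.1 have bounded width.

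Let $A_j$ be the $j$th projection of $B$, and choose a maximal chain of congruences of $A_j$. By inserting repetitions, write it as

$$1=\theta_{j,0}\ge\theta_{j,1}\ge\cdots\ge\theta_{j,2q}=0,$$

so that the nontrivial odd-numbered steps are abelian and the nontrivial even-numbered steps are not. Let $\kappa_l$ be the congruence of $B$ defined by $\theta_{j,l}$ in every coordinate $j$.

We show by induction on $l$ that the tuples of some bounded width meet every $\kappa_l$-class. This is clear for $l=0$, and the case $l=2q$ is the theorem. In passing from $l$ to $l+1$, we may work in $\bar B=B/\kappa_{l+1}$, since a program over $\bar B$ can also be run over $B$.

*An abelian step.* Put $\kappa=\kappa_l/\kappa_{l+1}$. Then $[\kappa,\kappa]=0$, because this holds in each coordinate. By Fact 2.3.1, term operations are affine on $\kappa$-classes. Comparing coefficients in (1), as in Lemma 3.1.1, gives $m(x,y,z)=x-y+z$ within each class.

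Let $D_0$ be a set of bounded width that contains the generators and meets every class. Let $D_1$ consist of $D_0$ and the results of applying one basic operation to elements of $D_0$. Start with the $\kappa$-related pairs in $D_1^2$, and repeatedly apply to both entries a map

$$x\mapsto f(h_1,\ldots,x,\ldots,h_t),$$

where $f$ is a basic operation and the other arguments lie in $D_0$. Let $E$ be the set of pairs obtained in this way. Their entries have bounded width.

Let $D$ consist of all sums

$$h+(v_1-u_1)+\cdots+(v_c-u_c),\qquad c\ge0,$$

where $h\in D_0$ and the pairs $(u_\nu,v_\nu)\in E$ lie in the class of $h$. Such a sum is accumulated in one register by using $m$, so $D$ has bounded width. Also $D_1\subseteq D$.

Apply a basic operation $f$ to elements of $D$ with initial terms $h_1,\ldots,h_t$. Since $f$ is affine on these classes, the result is $f(h_1,\ldots,h_t)\in D_1$ plus differences of the form

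$$f(h_1,\ldots,v,\ldots,h_t)-f(h_1,\ldots,u,\ldots,h_t),\qquad (u,v)\in E.$$

These differences again come from pairs in $E$. So $D$ is a subalgebra, and $D=\bar B$.

*A nonabelian step.* Represent $\bar B$ on $2n$ coordinates: first all the algebras $A_j/\theta_{j,l}$, and then all the algebras $A_j/\theta_{j,l+1}$. By induction, any $x\in\bar B$ is matched on the first $n$ coordinates by a tuple of bounded width. By Lemma 5.2.1, it suffices to find witnesses of bounded width for the recurrent forks at the remaining coordinates.

Let $(a,b)$, with $a\ne b$, be such a fork at coordinate $n+j$. Every fork there lies in the minimal nonzero congruence $\mu=\theta_{j,l}/\theta_{j,l+1}$, and $[\mu,\mu]=\mu$. Let $\theta$ be maximal subject to omitting $(a,b)$. Then $\mu\le\theta^+$ and $\mu\not\le\theta$, so $\theta$ does not have abelian type.

The search of Lemma 5.3.1 therefore finds a fork with distinct entries. Each step of that search applies terms of bounded size to the current pair and the generators. So the resulting witnesses have bounded width.

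The fork found generates $\mu$ as a congruence. By Lemma 2.2.1, the tolerance that it generates contains $(a,b)$. One more local closure gives witnesses of bounded width for $(a,b)$. ∎

### 6.2. Parallel Membership Testing

THEOREM 6.2.1. *Let $A$ be a fixed finite algebra of finite signature with few subpowers. Membership, inclusion and equality for subalgebras of $A^n$ given by generators are in NC³.*

PROOF. Take $k$ from Theorem 4.1.1 and $\rho$ from Theorem 6.1.1. By Theorem 4.1.1, $x\in B$ if and only if $v(x)$ lies in the span of $v(B)$ over $GF(p)$ for every prime $p\le q$. It suffices to compute these spans.

The contents of $\rho$ registers form a word of length $n$ over the alphabet $A^\rho$. Let $\hat v$ be its vector of pattern indicators on at most $k$ coordinates. This vector has length $\hat N=n^{O(1)}$.

Each instruction acts coordinatewise. So the indicator of a pattern after the instruction is a sum of indicators of patterns, on the same coordinates, before it. Thus each instruction acts on $\hat v$ by an explicit matrix.

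We compute the span of all products of these matrices by doubling, as in [26]. Let $V_0$ be spanned by the identity and the instruction matrices. Let $V_{t+1}$ be spanned by the products of two members of a basis of $V_t$. Then $V_t$ is the span of the products of length at most $2^t$.

The span of the products of length at most $c$ grows strictly with $c$ until it stabilizes, and its dimension is at most $\hat N^2$. So $O(\log\hat N)$ doublings suffice. Each doubling consists of matrix products and the selection of a basis, and is in NC² [22,23].

Apply the final basis to the vector $\hat v$ of the initial register contents, and pass to the pattern indicators of the first register. The resulting vectors span the same space as $v(R_\rho(S))$, which is $v(B)$ by Theorem 6.1.1. One more rank computation decides membership. For inclusion and equality, test all generators in parallel. ∎
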